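\documentclass[12pt]{elsarticle}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dfncy}{{\sf dfncy}}
\newcommand{\cost}{{\sf cost}}
\journal{ArXiv}

\begin{document}
\begin{frontmatter}
\title{How Bad Can a Pure Mahjong Hand Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In Mahjong a player changes tiles until her hand splits into melds and one pair. The least number of changes needed is the deficiency of the hand. Li and Yan proved that 14 tiles from one colour with nine ranks always have deficiency at most 3. We study the largest deficiency $D(n,m)$ of $3m+2$ tiles from one colour with $n$ ranks and four copies of each rank. For every $n\ge6$ we show that $\max_m D(n,m)=\lfloor\frac23(\lceil 2n/3\rceil-1)\rfloor$. We then give an exact formula for $D(n,m)$, valid whenever $4n-3m$ exceeds an absolute constant, which we do not compute.
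\end{abstract}
\end{frontmatter}

\section{Introduction}
A game-playing program needs to know how far it is from winning. In Mahjong this distance is the \emph{deficiency} of the hand, which was studied by Li and Yan \cite{LY} and is known to players through the shanten count. They proved that a \emph{pure} hand of 14 tiles, that is, one whose tiles all have the same colour, has deficiency at most 3, and that this is attained \cite[Theorem~1, Lemma~1]{LY}. Later work gave a faster way to compute the deficiency of a given hand \cite{YLL}. We know of no earlier result on the worst case for general numbers of ranks and melds.

In this paper there is one colour, with ranks $1,\dots,n$ and four identical tiles of each rank.

\begin{definition}
Two tiles of one rank form an \emph{eye} and three form a \emph{pong}. Three tiles of consecutive ranks form a \emph{chow}. Pongs and chows are called \emph{melds}.
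\end{definition}

A winning hand consists of $m$ melds and an eye. Let $D(n,m)$ be the largest deficiency of a hand of $3m+2$ tiles, so that the theorem of Li and Yan reads $D(9,4)=3$. We improve it in two ways. First, we find $\max_mD(n,m)$ for every $n\ge6$. For $n=9$ this shows that the bound 3 holds for every number of melds, and hence for the 17 tiles of Taiwanese Mahjong. Second, we determine $D(n,m)$ exactly whenever the number of tiles outside the hand exceeds an absolute constant. The formula has five linear pieces, which meet near $m=n/9$, $n/4$, $4n/9$ and $n$. No proof relies on a computer search.

Section~2 introduces hands and their covers. Sections~3 and~4 prove the two results, and Section~5 discusses related work and open questions. One long proof is placed in the appendix.

\section{Pure hands and covers}

\begin{definition}
A \emph{hand} is a word $h=h_1\cdots h_n$ over $\{0,1,2,3,4\}$, where $h_i$ counts the tiles of rank $i$. Its size is $|h|=\sum_i h_i$. A hand is \emph{meldable} if it splits into melds, and \emph{complete} if it splits into melds and one eye.
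\end{definition}

For example, the 14-tile $(11225566888899)$ of \cite{LY} is the word $220022042$. We write $4^a$ for $a$ consecutive letters $4$. Unless we say otherwise, $|h|=N=3m+2$.

\begin{definition}
The \emph{deficiency} of $h$ is $\dfncy(h)=\min_w\sum_i(w_i-h_i)^+$, where $w$ ranges over the complete hands of size $N$.
\end{definition}

This is the least number of tile changes that complete $h$, as in \cite{LY}. Note that $w$ must also respect the limit of four copies.

Let $\nu(h)$ be the largest number of disjoint melds in $h$. After $d$ changes, at most $d$ melds contain a new tile. Hence
\begin{equation}\label{eq:nu}
\dfncy(h)\ge m-\nu(h).
\end{equation}
For upper bounds we use a variant of the p-decompositions of \cite{LY}.

\begin{definition}
A \emph{cover} of $h$ is a family of melds that together use each rank at most four times, with each tile labelled \emph{real} or \emph{borrowed}. The real tiles must form a subhand of $h$, and each meld must have a real tile. A \emph{$j$-meld} is a meld with exactly $j$ real tiles, and a \emph{$2$-pong} is a pong that is a $2$-meld. We write $\mu,p,s$ for the numbers of $3$-, $2$- and $1$-melds, and $t$ for the number of tiles of $h$ left out. We put
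\[
k=m-\mu=(2p+s+t-2)/3.
\]
\end{definition}

The next lemma is the usual shanten count, with attention paid to the limit of four copies.

\begin{lemma}\label{lem:select}
Suppose $h$ has a cover with $p+s\ge k+1$.
\begin{itemize}
\item[\rm(a)] If no rank lies in four chows, then $\dfncy(h)\le\max\{k+1,\,2k-p+2\}$.
\item[\rm(b)] If some $1$-meld is a pong, or has its real tile in a rank used at most three times, then $\dfncy(h)\le\max\{k+1,\,2k-p+1\}$.
\item[\rm(c)] If there is a $2$-pong, then $\dfncy(h)\le\max\{k,\,2k-p+1\}$.
\end{itemize}
The hypothesis $p+s\ge k+1$ can fail only if $p+2s\le t-2$.
\end{lemma}
\begin{proof}
We keep all $3$-melds. When $j$ more melds are needed, we take $2$-melds first, which borrows $\max\{j,2j-p\}$ tiles.

For (c), use the two real tiles of the $2$-pong as the eye and take $k$ other melds. For (b), replace the $1$-meld by an eye on its real tile and take $k$ other melds. For (a), take $k+1$ melds. If the resulting $m+1$ melds include a pong, delete one of its tiles. Otherwise each rank is used at most three times, and we replace a chow that has a borrowed tile by an eye on one of its real tiles.

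Finally, the hypothesis says $p+2s\ge t+1$, and $p+2s\equiv t+1\pmod 3$.
\end{proof}

\section{The worst pure hands of any size}
Our first result is the following.

\begin{theorem}\label{thm:max}
For every $n\ge6$,
\[
\max_m D(n,m)=\Big\lfloor\tfrac23\big(\lceil 2n/3\rceil-1\big)\Big\rfloor ,
\]
where $m\ge0$ and $3m+2\le4n$. In particular, with nine ranks every pure hand of $3m+2$ tiles has deficiency at most $3$.
\end{theorem}
\begin{proof}
Let $q=\lceil2n/3\rceil$. The word $220220\cdots$ of length $n$ has $2q$ tiles and no meld. For $m=\lfloor(2q-2)/3\rfloor$ it has a subhand of size $3m+2$, and \eqref{eq:nu} gives the lower bound.

For the upper bound, divide the first $3\lfloor n/3\rfloor$ ranks into groups of three consecutive ranks. In each group put a pong on every rank with $h_i\ge2$, and add one chow if some $h_i$ is $1$ or $4$. Up to order there are three exceptions. The groups $221$ and $222$ get two chows. The group $224$ gets a real chow, a real pong, and two more pongs that are $1$-melds. Each occupied rank outside the groups gets a pong, and a fourth tile there is left out.

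Each group has at most two melds with borrowed tiles. So $p+s+t\le q$ and $t\le2$.

Suppose some group has two such melds. Then it contains a $2$-pong or is of type $224$. In the latter case we split this one group into two chows and a real pair instead. We count the pair as a $2$-pong, which is harmless since it will serve as the eye. As $p\ge1$, Lemma~\ref{lem:select}(c) gives
\[
3\,\dfncy(h)\le\max\{2p+s+t-2,\ p+2s+2t-1\}\le2q-2 .
\]

Otherwise $p+s+t\le q-\lfloor n/3\rfloor\le q-2$. Unless $p=s=0$ and $t=2$, Lemma~\ref{lem:select}(a) gives
\[
3\,\dfncy(h)\le\max\{2p+s+t+1,\ p+2s+2t+2\}\le2q-2 .
\]
In the remaining case $h$ consists of $m$ melds and two tiles of ranks $n-1$ and $n$. If $h_{n-2}\ge3$, the pong of rank $n-2$ and these two tiles form a chow and an eye. If $h_{n-2}\le2$, we borrow an eye of rank $n-2$, so $\dfncy(h)\le2\le(2q-2)/3$.
\end{proof}

\section{The worst pure hands of a given size}
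Put
\begin{align*}
E(n,m)&=\min\Big\{\Big\lfloor\frac{16n-11m-8}{25}\Big\rfloor,\ \Big\lfloor\frac{4n-3m-2}{5}\Big\rfloor\Big\},\\
F(n,m)&=\begin{cases}\min\{2m+1,\ \lfloor(n+m+1)/5\rfloor\}&\text{if } n\ge4m+4,\\
\min\{m,\ E(n,m)\}&\text{if } n\le4m+3.\end{cases}
\end{align*}
This section is devoted to our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $m\ge0$ and $4n-3m\ge C$,
\[
D(n,m)=\begin{cases}F(n,m)-1&\text{if } |9m-4n|=3,\\ F(n,m)&\text{otherwise.}\end{cases}
\]
\end{theorem}

Some restriction on $n$ and $m$ is needed. For example, $F(4,2)=1$, but one change cannot complete $4004$: a rank with four tiles would remain, and it would need a chow with two new tiles.

The hypothesis of the theorem forces $n$ to be large. Throughout, $O(1)$ denotes a quantity bounded by an absolute constant.

\subsection{Hands that attain the bound}
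The ranks in any meld sum to a multiple of $3$. So the words $432$ and $4344$ are not meldable, and they contain at most $2$ and $4$ disjoint melds respectively.

\begin{lemma}\label{lem:lower}
If $4n-3m$ is large, $D(n,m)$ is at least the value in Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Let $d=F(n,m)$. Suppose first that $n\ge4m+4$, so that $j=2m+1-d$ lies in $[0,m]$. Take $j$ copies of $2100$ followed by $N-3j$ copies of $100$. Without its last two zeros this word has length $5d-m-1\le n$, and we pad it with zeros. It contains no meld, and each copy of $2100$ can supply two tiles to at most one meld or eye. A complete hand therefore shares at most $m+1+j=N-d$ tiles with it.

Now let $n\le4m+3$, $L=n+1$ and $\mu=m-d\ge0$. By \eqref{eq:nu}, it suffices to find a hand with at least $N$ tiles and $\nu\le\mu$.

The inequality $25d\le16n-11m-8$ says that $3N-6\mu-4L\le\mu/4$. Let $y$ be the largest integer with $y\le\mu/4$ and $y\equiv-L\pmod3$, and put
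\[
i=\mu-4y,\qquad j=(L-5y)/3,\qquad N'=15y+4j+2i=(4L+y)/3+2\mu .
\]
Then $0\le i\le11$ and $y\ge-2$. Also $N'\ge N$, because $y\ge3N-6\mu-4L$.

\emph{Case 1: $y\ge0$ and $i\le2j$.} Take $y$ copies of $43440$ and $j$ copies of $220$. Raise $i$ of the letters $2$ to $4$ and delete the last zero. This hand has $n$ ranks, $N'$ tiles and $\nu\le4y+i=\mu$.

\emph{Case 2: $y\ge0$ and $i>2j$.} Here $j\le5$, so
\[
N-15d=15\mu-4N+10\ge7i-16j+10\ge17-2j>0 .
\]
Also $5d\le4n-N$. We can therefore take $d$ copies of $43440$ and place $N-15d$ tiles on the other $n-5d$ ranks. Any family of disjoint melds misses at least $3d$ tiles, and hence at least $3d+2$, as $N\equiv2\pmod3$. Thus $\nu\le\mu$.

\emph{Case 3: $y<0$.} Here $\mu\le7$. Let $W(\ell,c)$ be the word $220220\cdots$ of length $\ell$ with $c$ letters $2$ raised to $4$. It has $2\lceil2\ell/3\rceil+2c$ tiles and $\nu=c$.

If $y=-2$, then $n\equiv1\pmod3$ and $W(n,\mu)$ has $N'$ tiles. If $y=-1$, then $3\mid n$. For $\mu\ge2$, the word $4320\,W(n-4,\mu-2)$ has $N'$ tiles. For $\mu\le1$, the word $W(n,\mu)$ has $N'-1$ tiles, which suffices unless $N=N'$. In that event $9m-4n=6\mu-3=\pm3$, and $W(n,\mu+1)$ gives $D(n,m)\ge d-1$.
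\end{proof}

\subsection{Scanning a hand}
We build melds by reading a word from left to right. The \emph{state} $xy$, with $x,y\in\{0,1,2\}$, records that $x$ unfinished chows have two tiles and $y$ have one. We start in $00$.

A letter $v$ may be \emph{read as} any $u$ with $x+y\le u\le4$. This counts as $(u-v)^+$ \emph{additions} and $(v-u)^+$ \emph{removals}. Of the $u$ tiles, $x+y$ continue the unfinished chows, three form a pong if enough remain, and the rest start chows. The new state is $(y,\,(u-x-y)\bmod3)$.

Between two letters we may also remove the first tile of an unfinished chow. This removal changes $xy$ to $(x,y-1)$ or to $(x-1,\,(y+1)\bmod3)$, where three single tiles of one rank become a pong.

A sequence of these moves is a \emph{scan}. No scan uses a rank more than four times. Without additions and removals this is the triplet-greedy scan of Xue and Zhong \cite[Definition~3.5]{XZ}. The moves are listed below.
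\[
\begin{array}{l|ccc|ccc|ccc}
\text{state}&00&01&10&11&12&21&02&22&20\\\hline
u=4&01&10&00&12&21&11&22&20&02\\
u=3&00&12&02&11&20&10&21&-&01\\
u=2&02&11&01&10&-&-&20&-&00\\
u=1&01&10&00&-&-&-&-&-&-\\
u=0&00&-&-&-&-&-&-&-&-\\\hline
\text{removal}&-&00&01&10,02&11,00&20,12&01&21,10&11
\end{array}
\]
We call $00$, $01$ and $10$ \emph{simple}. Observe that reading $444$ fixes every state.

\subsection{Hands with few tiles}

\begin{proposition}\label{prop:sparse}
Let $n\ge32$ and $m<n$, and put $G=\max\{m,\lfloor(n+m+1)/5\rfloor\}$. Then $\dfncy(h)\le\min\{2m+1,G\}$.
\end{proposition}
\begin{proof}
Put $m$ pongs and an eye on the $m+1$ ranks that hold the most tiles. Either all these ranks are occupied, or they contain $h$ and at least half of $h$ is kept. In both cases at least $m+1$ tiles are kept, so $\dfncy(h)\le2m+1$.

For the bound $G$ we scan words ending in $00$. Letters are read unchanged, with three exceptions.
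\begin{itemize}
\item In state $00$, read $2$ as $3$.
\item In states $01$ and $10$, read $0$ as $1$ and $3$ as $4$.
\item In state $01$, treat a $2$ and the next letter $v$ as one step. Read them as $22$ if $v\le2$ and as $44$ if $v\ge3$.
\end{itemize}
Every step ends in a simple state, and the scan ends in $00$. Give the states $00,01,10$ the credits $0,4,2$. Let a letter $v$ earn $3+v$ and let an addition cost $5$. In each step, the old credit plus the earnings minus the cost is at least the new credit. So the number $a$ of additions satisfies $5a\le\sum(3+v)$.

In each rank, assign the real tiles first to the unfinished chows, oldest first, then to the pong, and then to the new chow. Every meld has a real first tile, and every rank lies in at most two melds. A $1$-meld either has its real tile in a rank with $h_i=2$, or is \emph{isolated}, that is, a chow started from state $00$ on a factor $100$ or $400$. At most one chow starts in each rank, and chows never start in three consecutive ranks.

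\emph{Step 1: $\dfncy(h)\le\max\{k+1,G\}$ for a suitable cover.}

Suppose $h_j=h_{j+1}=0$ for some $j$. Scan $h_1\cdots h_{j+1}$ and the reversed word $h_n\cdots h_j$, which have $n+2$ letters in total. Ranks $j$ and $j+1$ each receive at most three chows and no pong. So we obtain a cover with $t=0$ and $a=p+2s$, and
\begin{equation}\label{eq:sparse}
2k-p+1=\frac{a-1}3\le\frac{3(n+2)+N-5}{15}=\frac{n+m+1}{5}.
\end{equation}
If this cover has a $2$-pong, Lemma~\ref{lem:select}(c) proves the proposition, so assume it has none.

If all $1$-melds are isolated, then
\begin{equation}\label{eq:room}
n+2\ge3s+3p/2 .
\end{equation}
Indeed, each isolated chow occupies three letters at which no other chow starts. The other chows start in runs of at most two letters. Each run is followed by a letter that starts no chow and lies in no isolated chow.

If some $1$-meld has its real tile in a rank with $h_i\le2$, apply Lemma~\ref{lem:select}(b) and \eqref{eq:sparse}. Otherwise \eqref{eq:room} holds and $N\ge2p+4s$, so $5a\le N+2(n+2)$. Then
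\[
2k-p+2=(a+2)/3\le(2n+3m+16)/15\le(n+m+1)/5,
\]
and we apply Lemma~\ref{lem:select}(a).

Suppose instead that $h$ has no factor $00$. Then $N\ge16$ and $m\ge5$. Scan $h00$ and discard the chows that extend beyond rank $n$. This gives a cover with $t\le3$. A $1$-meld in it can only come from the third exception with $v\ge1$, and the older chow in that step is then a $3$-meld. Hence $s\le\mu$, and
\begin{equation}\label{eq:nogap}
2(p+2\mu)\ge3\mu+2p+s\ge3m-1 .
\end{equation}
Thus $2k-p+2\le(m+5)/2\le m$, and we apply Lemma~\ref{lem:select}(a). If its hypothesis fails, then $s=0$ and $k=p\le1$. In that case we borrow an eye in a rank used at most twice, which exists as $m<n$, and get $\dfncy(h)\le3\le m$.

\emph{Step 2: the case $k+1>G$.} Here $\mu=0$ and $G=m$, so $32\le n\le4m+3$ and $m\ge8$. By \eqref{eq:sparse} the first cover has $p\ge m+1$, and by \eqref{eq:nogap} the second has $p\ge m+2$.

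Suppose $p\ge m+2$. If no rank were repeated, the scans would produce disjoint chows with at most two real tiles each. This would give $n+2\ge3N/2$, which is false. So there is a real pair. Use it as the eye, discard the at most two melds through its rank, and take $m$ of the other $2$-melds.

Suppose $p=m+1$. Then $s=m$, and \eqref{eq:room} is false. So some $1$-meld has its real tile in a rank with $h_i=2$. Using this pair as the eye destroys at most one $2$-meld. In both cases $\dfncy(h)\le m$.
\end{proof}

\subsection{Hands with many tiles}
We now prove the bound $E(n,m)$. Following the standard idea of Lagrangian relaxation, we drop the condition on the size of the target hand and price the two kinds of change separately. An addition costs $\alpha\in[0,10/3]$ and a removal costs $\beta=5-\alpha$. For a meldable hand $w$ put
\[
\cost_\alpha(w)=\alpha\sum_i(w_i-h_i)^++\beta\sum_i(h_i-w_i)^+ ,
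\]
and let $\varphi(\alpha)$ be the least such cost.

\begin{lemma}\label{lem:balance}
If $N\le4n-3$, then $5\,\dfncy(h)\le\max_{0\le\alpha\le10/3}\varphi(\alpha)+O(1)$.
\end{lemma}
\begin{proof}
Lowering the last $n\bmod3$ letters of $4^n$ to $3$ gives a meldable hand $z$ with $|z|\ge N+1$. We delete at most two tiles so that $h\le z$, keeping the value of $N$. This changes all costs by $O(1)$ and makes $z$ a minimiser at $\alpha=0$.

Let $\alpha\le10/3$ be the largest value at which some minimiser $w'$ has $|w'|\ge N+1$. We find a meldable hand $u$ with $|u|=N+1$ and $\cost_\alpha(u)\le\varphi(\alpha)+O(1)$.

If $\alpha=10/3=2\beta$, deleting a meld that has a tile outside $h$ does not increase the cost. We delete such melds from $w'$ until $N+1$ tiles remain.

If $\alpha<10/3$, then by continuity there is also a minimiser $w$ with $|w|<N+1$. Let $u_j$ consist of the melds of $w'$ inside $[1,j]$ and those of $w$ inside $[j+1,n]$. Define $u_j'$ in the same way with $w$ and $w'$ exchanged. The cost is a sum over ranks, and only $O(1)$ melds cross the cut, so
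\[
\cost_\alpha(u_j)+\cost_\alpha(u'_j)=2\varphi(\alpha)+O(1).
\]
Both terms are at least $\varphi(\alpha)$, so both equal $\varphi(\alpha)+O(1)$. Now $u_0=w$, $u_n=w'$, and consecutive sizes differ by $O(1)$. We obtain $u$ by deleting $O(1)$ melds from the first $u_j$ of size at least $N+1$.

Since $|u|-|h|=O(1)$ and $\alpha+\beta=5$, we get $5\sum_i(u_i-h_i)^+\le\varphi(\alpha)+O(1)$. It remains to make an eye. Rewrite any three identical chows of $u$ as pongs. If there is a pong, delete one of its tiles. Otherwise the lowest rank of $u$ is used at most twice, and we replace a chow through it by an eye of that rank.
\end{proof}

\begin{definition}
Cutting the word $h0$ after each zero divides it into \emph{blocks}. The block $220$ is \emph{light}. A block $4^a34^b0$ with $\{a\bmod3,\ b\bmod3\}=\{1,2\}$ is \emph{heavy}. A concatenation of blocks is \emph{tame} if none of them is light or heavy. A scan is \emph{tidy} if its state immediately after each letter $0$ is $00$ or $10$. The \emph{weight} of a letter $v$ is
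\[
\omega_e(v)=e+(1-e)(4-v),
\]
and the weight of a word is the sum of the weights of its letters.
\end{definition}

\begin{proposition}\label{prop:key}
There is an absolute constant $\varepsilon>0$ such that the following hold for every tame word $g$ and every $\alpha\in[0,10/3]$.
\begin{itemize}
\item[\rm(i)] For each $e\in\{0,1/3\}$, $g$ has a tidy scan of cost at most $\omega_e(g)$, which ends in $00$ if $\alpha>3$.
\item[\rm(ii)] $g$ has a tidy scan of cost at most $(1-\varepsilon)\omega_0(g)+O(1)$.
\end{itemize}
\end{proposition}
\begin{proof}
This is proved in \ref{sec:app}.
\end{proof}

The next proof shows that a hand near the bound $E(n,m)$ consists almost entirely of light and heavy blocks. Its deficiency can then be found exactly.

\begin{proposition}\label{prop:dense}
If $4n-3m$ is large, every hand $h$ satisfies
\[
\dfncy(h)\le E(n,m)-1\qquad\text{or}\qquad\dfncy(h)=m-\nu(h)\le E(n,m).
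\]
\end{proposition}
\begin{proof}
Let $\Omega=\min\{\omega_0(h0),\omega_{4/15}(h0)\}$. Since $\omega_e(h0)=e(n+1)+(1-e)(4n-3m+2)$, we have
\[
E(n,m)=\lfloor\Omega/5-2/3\rfloor .
\]
Suppose $h0$ has $b_1$ light and $b_2$ heavy blocks. Deleting them leaves a tame word $g$, and we put $M=\omega_0(g)$. For $e\in\{0,4/15\}$, a light block has weight at least $20/3$ and a heavy block has weight at least $5$. We shall also use the identity $\omega_{4/15}=\frac15\omega_0+\frac45\omega_{1/3}$.

From either of the states $00$ and $10$, a light block can be read as $222$. This returns to the same state at cost $2\alpha\le20/3$.

A heavy block can likewise be crossed at cost $\alpha+\beta=5$. From $00$, its nonzero letters lead to $11$ or $22$. A removal gives $10$, and we read $0$ as $1$. From $10$, we lower a $4$ next to the $3$ so that both runs of $4$s have length $1$ modulo $3$, and again read $0$ as $1$.

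These walks can be inserted into any tidy scan of $g$. Discarding the $O(1)$ melds and unfinished chows that meet rank $n+1$, we obtain from Proposition~\ref{prop:key} that $\varphi(\alpha)\le\Omega-\varepsilon M/5+O(1)$ for all $\alpha$. By Lemma~\ref{lem:balance}, the first alternative holds unless $M=O(1)$. Assume from now on that $M=O(1)$.

Let $r=N-3\nu(h)$ and $r'=|g|-3\nu(g)$. At $\alpha=10/3$, Proposition~\ref{prop:key}(i) gives a meldable hand. Delete its melds that have tiles outside $g$, as in Lemma~\ref{lem:balance}. This shows that $\frac53r'\le\omega_e(g)$ for $e=0$ and $e=1/3$, and hence also for $e=4/15$.

We now construct a cover of $h$. In the blocks of $g$ take a largest family of disjoint real melds. In each light block take two $2$-pongs. A heavy block has $a+b+1\equiv1\pmod3$ occupied ranks. Put a pong on each of them, and put disjoint real chows on all of them except the first or the last. This gives $3$-melds, one $2$-pong, and one tile left out at an end of our choice.

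A heavy block is not meldable, since its rank sum is $-a$ modulo $3$. Therefore $\mu=\nu(h)$, and
\[
r=4b_1+3b_2+r'\le\tfrac35\Omega,\qquad k=m-\nu(h)=(r-2)/3\le E(n,m).
\]

The heavy blocks form at most $b_1+M+1$ runs. So they contain $z$ disjoint pairs of adjacent blocks, where $2z\ge b_2-b_1-M-1$. In each pair, leave out the two tiles next to the separating zero and join them in a chow. Now $p=2b_1+b_2+z$, and
\[
3p-3(k+1)=2b_1+3z-r'-1\ge b_1+b_2-2M-2 .
\]
This is positive, because $8b_1+5b_2+M=4n-3m+2$ is large. Lemma~\ref{lem:select}(c) gives $\dfncy(h)\le k$, and \eqref{eq:nu} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. Propositions~\ref{prop:sparse} and~\ref{prop:dense} give $D(n,m)\le F(n,m)$, since $E(n,m)\le m$ when $m\ge n$.

Suppose $|9m-4n|=3$. Then $3\mid n$ and $N=4n/3+1+2i$ with $i\in\{0,1\}$, and $F(n,m)=E(n,m)=m-i$. Divide the ranks into $n/3$ groups of three consecutive ranks. Five tiles in a group contain a meld, and seven contain two disjoint melds. Hence every hand has $\nu(h)\ge i+1$, and Proposition~\ref{prop:dense} gives $D(n,m)\le F(n,m)-1$.
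\end{proof}

\section{Conclusions and Future Work}
We have found the largest deficiency of a pure hand over all sizes when $n\ge6$, and for each size when $4n-3m\ge C$. For the remaining sizes with $n\ge6$, trivially $D(n,m)\le4n-N<C$. Thus $D(n,m)=F(n,m)+O(1)$ for all $n\ge6$ and all possible $m$.

The closest earlier result is that of Li and Yan \cite{LY}. Cheng, Li and Li \cite{CLL} enumerated pure hands by the tiles that complete them, using the principle of removing pongs first. Xue and Zhong \cite{XZ} let the numbers of ranks and melds vary and classified the generalised nine-gate hands. The plain scan and the rank sum modulo $3$ both appear in their paper, which traces the normal form behind the scan to a programming contest. Dynamic programming over unfinished runs was used for Rummikub by van Rijn, Takes and Vis \cite{RTV}. Saha and Mukherjee \cite{SM} studied the analogous worst-case distance for 13-card Rummy.

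Three questions remain. The first is to determine $D(n,m)$ when $4n-3m<C$, where the formula can fail. The second is to treat several colours together with honour tiles. The third is to allow a number of copies other than four.

\appendix
\section{Proof of Proposition~\ref{prop:key}}\label{sec:app}
Let $e\in\{0,1/3\}$. The letters $4,3,2,1,0$ have weights $e$, $1$, $2-e$, $3-2e$, $4-3e$.

\paragraph{Part (i) for $\alpha\le2-e$}
Say that a letter $v$ has $4-v$ \emph{holes}. An addition \emph{fills} a hole, and the other holes are \emph{kept}. We scan in rounds, each leading from a simple state to a simple state at a cost no greater than its weight.

A letter has \emph{phase} $0$, $1$ or $2$ if it would be met in state $00$, $01$ or $10$ respectively, were all holes of the round filled. Keeping a few earlier holes and filling the rest gives the following states.
\[
\begin{array}{l|ccc}
\text{holes kept}&\text{before phase }0&\text{before phase }1&\text{before phase }2\\\hline
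\text{none}&00&01&10\\
\text{one of phase }1&21&11&12\\
\text{two of phase }1&12&21&11\\
\text{one of phase }2&02&22&20
\end{array}
\]
A round ends at the first letter $v$ such that $v\le1$, or such that the round up to and including $v$ has a hole of phase $0$, three holes of phase $1$, or two of phase $2$. Before $v$ there are $k_1\le2$ holes of phase $1$ and $k_2\le1$ of phase $2$. In this part we put $k=k_1+k_2$. The weight before $v$ is at least $0,\,1,\,2-e,\,3-e$ for $k=0,1,2,3$.

If $k=3$, then one removal and no addition give state $10$ before the next letter of phase $0$. When the phases of the holes come in the order $1,1,2$ or $1,2,1$, keeping all holes gives $11$ there, and we remove a tile. For the order $2,1,1$, we use the removal $22\to10$ before the first hole of phase $1$ and keep all holes. We call this the \emph{removal route}.

\emph{Suppose $v\in\{2,3\}$.} Every hole of the round contributes at least $\alpha/2$ to its weight, so it suffices to keep at least half of the holes. In phase $1$, keep $v-1$ earlier holes of phase $1$ and read $v$. In phase $2$, keep the earlier hole of phase $2$, if there is one, and read $v$. In phase $0$, keep one hole of phase $1$, if there is one, and read $3$. Each rule ends in a simple state. Each keeps at least half of the holes, except in two cases with $v=2$ in phase $0$.
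\begin{itemize}
\item If $k=3$, the rule costs $3\alpha$, and the removal route costs $\beta$. The smaller of these is at most $15/4\le5-2e$, which is at most the weight.
\item If $(k_1,k_2)=(0,1)$, fill the earlier hole and pay for it with the weight of $v$. After $v$ we can be in $02$, or in $00$ with one more addition. This is exactly the position just after a single hole of phase $2$, with weight at least $1$ unspent. We renumber the phases accordingly and continue the round.
\end{itemize}

\emph{Suppose $v\le1$.} If $v=1$, or if $v=0$ has phase $0$, fill all earlier holes and read $v$. If $v=0$ has phase $2$ and $k_1=2$, keep the two holes of phase $1$ and read $2$. These rules cost $k\alpha$, which is at most the weight of the round.

In the other cases $v=0$. If $k\le2$, fill all earlier holes and read $1$. The cost is at most $(k+1)(2-e)\le k+4-3e$. The weight before $v$ is here at least $k$, since a letter $2$ of phase $1$ must be followed by a $4$. If $k=3$, then $v$ has phase $1$, and the removal route meets it in state $00$. The cost is $\beta\le5\le7-4e$.

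The resulting scan is tidy. For $e=0$ the same estimates bound its cost by
\begin{equation}\label{eq:small}
\max\{\alpha/2,\,3/4\}\,\omega_0(g).
\end{equation}

\paragraph{Part (i) for $\alpha\ge2-e$}
Now $5/3\le\beta\le3+e$. For a given prefix, the \emph{balance} of a state is the weight of the prefix minus the least cost of a tidy scan of it that ends in this state. A row of Table~\ref{tab} \emph{holds} if each listed state has balance at least $c$ minus its superscript, if it has one. The row holds with \emph{surplus} $\eta$ if this remains true with $c+\eta$ in place of $c$. Initially $Z_1$ holds.

\begin{table}[tbp]
\centering\footnotesize
$\begin{array}{c|c|l|ccccc}
\text{row}&c&\text{states}&v=4&v=3&v=2&v=1&v=0\\\hline
Z_1&0&00&Z_2&Z_1&P_2&Z_2&Z_1\\
Z_2&e&01&Z_3&Q_1&Q_3&Z_4&Z_1(00)\\
Z_3&2e&10,\,12^\beta&Z_1&P_1&Z_2&Z_1&Z_1(10,1)\\
Z_4&2e&10&Z_1&P_2&Z_2&Z_1&Z_1(10,1)\\\hline
Q_1&1+e&12,\,10^\alpha&Q_2&P_4&T_1&Z_2(00)&Z_1(00)\\
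Q_2&1+2e&21,\,00^\alpha&Q_3&Z_4&Z_1(20)&Z_2(00)&Z_1(00)\\
Q_3&1+3e&11&Q_4&Q_3&Z_4&Z_1(10)&Z_1(10,1)\\
Q_4&1+4e&12&Q_5&P_4&T_1&Z_2(00)&Z_1(00)\\
Q_5&1+5e&21,\,01^\beta&Q_3&Z_4&Z_1(20)&Z_4(01)&*\\
Q_6&2+5e&21&Q_3&Z_4&Z_1(20)&Z_1(20,2)&Z_1(00)\\\hline
P_1&1+2e&02,\,00^\alpha,\,20^\beta&P_3&Q_2&Z_1(20)&Z_2(00)&Z_1(00)\\
P_2&1+2e&02,\,00^\alpha&P_3&Q_2&P_6&Z_2(00)&Z_1(00)\\
P_3&1+3e&22&P_4&T_1&Z_2(10)&Z_1(10)&Z_1(10,1)\\
P_4&1+4e&20,\,00^\beta&P_5&Z_2&Z_1&Z_1(20,2)&Z_1(00)\\
P_5&1+5e&02&P_3&Q_6&P_6&Z_4(01)&*\\
P_6&3+e&20&P_5&Z_2&Z_1&Z_1(20,2)&Z_1(20,2)\\\hline
T_1&2+3e&10^\beta,\,02^\beta,\,20^\alpha&T_2&\dagger&Z_2(10)&Z_1(10)&Z_1(10,1)\\
T_2&2+4e&00^\beta,\,22^\beta,\,02^\alpha&T_3&Z_1(00)&P_2(00)&Z_2(00)&Z_1(00)\\
T_3&2+5e&01^\beta,\,20^\beta,\,22^\alpha&T_1&Z_2(20)&Z_1(20)&Z_4(01)&*
\end{array}$
\caption{The induction for $\alpha\ge2-e$. If $\alpha\le3$, then $*$ is $Z_4(01,1)$ and $\dagger$ is $Z_2(20)$. If $\alpha>3$, then $*$ is $Z_1(00)$ and $\dagger$ is $P_2(10)$.}\label{tab}
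\end{table}

Each cell names a row that holds after the next letter $v$. By default, $v$ is read unchanged in the listed states. A bracket $(\sigma)$ means that $v$ is read in state $\sigma$, which is either listed or reached from the first listed state by the fewest removals. A bracket $(\sigma,u)$ means in addition that $v$ is read as $u$. The remaining states of the new row arise as follows.
\begin{itemize}
\item For $12^\beta$ in $Z_3$, read $4$ as $3$.
\item For $10^\alpha$ in $Q_1$, and for $00^\alpha$ in $P_1$ and $P_2$, read $v$ as $v+1$.
\item For $01^\beta$ in $Q_5$ and $00^\beta$ in $P_4$, first use the removal $12\to00$ or $22\to10$.
\item To enter $T_1$ from $Q_1$, $Q_4$ or $P_3$, use either removal from the first state and read $v$, or else read $v+1$.
\end{itemize}

The surplus gained in a cell is the old $c$ plus $\omega_e(v)$, minus the cost of the chosen route and the new $c$. For example, the cells $(P_3,2)$, $(Q_3,0)$ and $(Q_6,0)$ gain $3+e-\beta$, $5-\alpha-\beta$ and $6+2e-2\beta$. Reading through the table, every gain is nonnegative, with one exception. The cell $(P_6,0)$ gains $7-2e-2\alpha$. This can be negative only if $e=1/3$ and $\alpha>3$, and it is then at least $-1/3$.

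In that range $\beta<2$, and the following cells each gain at least $1/3$: every cell leading to $Z_4$, every cell with $v\ne0$ leading to $Z_1$, and the cells $(P_5,2)$, $(T_1,3)$ and $(T_2,2)$. Trace a use of $(P_6,0)$ backwards. Row $P_6$ is entered from $P_5$ or $P_2$, and $P_2$ is entered from $T_1$, $T_2$, $Z_4$ or $Z_1$. So one of these gains occurs within the preceding three letters, after any earlier use of $(P_6,0)$, unless we read $220$ from $Z_1$ at the start of a block. That would be a light block, which $g$ does not contain.

Hence the total surplus is nonnegative. After the last zero we are in $Z_1$ or $Z_4$, and in $Z_1$ if $\alpha>3$. This proves (i).

\paragraph{Part (ii)}
Let $e=0$, and first fix $\alpha\in[2,10/3]$. Call the letters other than $4$ \emph{marks}. We claim that, starting from any row, we can gain a fixed positive surplus within a bounded number of marks.

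Suppose that a stretch with many marks allows no such gain. Then only cells with gain zero are used. Row $P_6$ has no such cell. In rows $Q_5$, $Q_6$ and $P_5$, those with $v\ne4$ lead to $Z_1$ or $Z_4$, or from $P_5$ to $Q_6$ or $P_6$. In the other rows, those with $v\neq4$ are:
\begin{itemize}
\item for all $\alpha$: $(Z_2,3)$, $(Z_3,3)$, $(Z_4,3)$, $(Q_3,0)$, $(P_2,2)$, $(P_3,3)$, $(P_3,0)$;
\item for $\alpha=3$ only: $(T_1,3)$;
\item for $\alpha=2$ only: $(Q_2,2)$, $(P_1,2)$, $(P_3,2)$, $(T_2,3)$, $(T_2,2)$, $(T_3,3)$.
\end{itemize}
The cell $(P_2,2)$ is excluded, because it leads to $P_6$.

After at most two marks we are in a $Z$-row or in $P_2$. From then on, the $Q$-rows are entered only at $Q_1$, and the $P$-rows only at $P_1$ or $P_2$. The state with superscript $\alpha$ can be carried along the following $4$s. Since the values of $c$ agree, we may therefore use $Q_1,Q_2,P_2$ in place of $Q_4,Q_5,P_5$, and add $01^\alpha$ to $Q_3$ and $P_3$. In particular $Z_4$ is not entered again.

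\emph{Suppose $\alpha\ne2$.} The $T$-rows can be left only through $(T_1,3)$ with $\alpha=3$. Except perhaps for the first time, the $P$-rows are entered at $P_1$. Its state $20^\beta$ is carried to $02^\beta$ in $P_3$ and to $21^\beta$ in $T_1$. Reading $3$ there gives $Z_4$ with gain $1$, so the $T$-rows are excluded. After boundedly many marks, the only cells with $v\ne4$ still available are $(Z_2,3)$, $(Z_3,3)$, $(Q_3,0)$ and $(P_3,0)$. A block read from $Z_1$ in this way is heavy, a contradiction.

\emph{Suppose $\alpha=2$.} We use $P_2$ in place of $P_1$ as well. Four of the listed cells can be replaced by moves to $Z_4$ with gain $1$.
\begin{itemize}
\item For $(Q_2,2)$, read $3$ in state $21$.
\item For $(Q_3,0)$ and $(P_3,0)$, read $1$ in state $01^\alpha$.
\item For $(T_2,3)$, read $3$ in state $21^\alpha$, which is carried over from $01^\alpha$ in $P_3$.
\end{itemize}
The $Q$-rows can now not be left without a gain. What remains are cycles from $P_2$ to $P_2$. Up to factors $444$, they read the words
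\[
4243,\qquad 4344343,\qquad 4342,
\]
each of weight $3$.

After one such word, state $20$ has balance at least $2$. For the first two words, start from $00^\alpha$ and read them unchanged. For the third, start from $02$ and read it as $4442$. Reading a second such word unchanged from $20$ leads to $21$ or $10$ with balance at least $5$. Then $Q_6$ or $Z_4$ holds with a gain, a contradiction.

This proves the claim. Since $g$ has at least $\omega_0(g)/4$ marks, (ii) follows for each fixed $\alpha\ge2$, with constants depending on $\alpha$. For fixed $\alpha<2$ it follows from \eqref{eq:small}, uniformly for $\alpha\le1$.

Finally, changing the prices from $(\alpha,\beta)$ to $(\alpha',\beta')$ multiplies the cost of a scan by at most $\max\{\alpha'/\alpha,\beta'/\beta\}$. So (ii) holds with uniform constants near each point of $[1,10/3]$, and compactness makes the constants absolute. \qed

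\end{document}
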